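# The ground state of the planar Maximum traveling salesman problem with site disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the longest closed tour through $N$ independent random points, drawn from an even, positive, Lipschitz density on a centrally symmetric convex domain of the plane. We prove that, with high probability, every link of this tour lies within $O(\ln N/N)$ of a line that halves the point set. As a consequence, the exact optimum can be found, with high probability, in polynomially many operations on real numbers. We also obtain a formula for its length whose error tends to zero. For uniform points in the unit square, the mean length is $0.765195\ldots N-1/\sqrt2+o(1)$.

## I. Introduction

A statistical mechanical treatment of a random optimization problem usually gives the optimal cost per site. It seldom gives the optimal configuration. Dean, Lancaster and Majumdar [1] suggested that the Maximum traveling salesman problem (Maximum TSP) may be an exception. For a closed path through quenched random sites with link energy $V$, they derived the zero temperature equation

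$$w(x)=\min_y\{V(x-y)-w(y)\}.$$

For $V(x)=-|x|$ on a centrally symmetric domain, this is solved by $w(x)=-|x|$. They read the minimizer $y=-x$ as an instruction for building the tour, and proposed the equation as a guide to optimal paths.

However, every point of the ray opposite to $x$ is a minimizer. The equation therefore leaves open which links the optimal tour of a finite sample uses, and whether that tour can be found efficiently. We address these questions in the plane.

The leading term of the optimal length in the square goes back to Dyer, Frieze and McDiarmid [2], who gave an asymptotically optimal heuristic. Fast heuristics based on the Fermat–Weber point were studied in [3]. The exact problem is polynomial for every fixed polyhedral norm and NP-hard for the Euclidean norm in three dimensions [4]. Fekete conjectured NP-hardness in the Euclidean plane [5]. On the line, Caracciolo and Vanoni [6] recently described the longest tours for convex and concave link costs and computed finite size corrections. For random points in the Euclidean plane, we know of no earlier polynomial exact algorithm and no determination of the constant term in the length.

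Throughout, $\mathcal D=-\mathcal D$ is a compact convex subset of $\mathbb R^2$ with nonempty interior. The sites $X_1,\dots,X_N$ are independent with density $f$. This density vanishes outside $\mathcal D$ and is even, positive and Lipschitz on $\mathcal D$. We write $L_N$ for the length of a longest tour. We fix any $a>0$ and take $N$ large. Constants may depend on $\mathcal D$, $f$ and $a$.

The *halving line* of a given direction is the line of that direction whose offset is the median offset of the sites.

**Theorem 1.** *With probability at least $1-N^{-a}$, every link of every longest tour lies within distance $C\ln N/N$ of the halving line parallel to it. The line through the link then has $N/2+O(\ln N)$ sites on each side.*

The halving lines themselves typically miss the origin by about $N^{-1/2}$, so the links follow them far more closely than they follow the center.

**Theorem 2.** *There is a deterministic algorithm which uses at most $N^C$ arithmetic operations, square roots and comparisons of real numbers, and which returns a longest tour with probability at least $1-N^{-a}$. If $f$ is uniform on a polygon, the algorithm can be made to report failure whenever it does not return a longest tour.*

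Let $e_t=(\cos t,\sin t)$. Let $n(t)$ count the sites to the left of the directed line $\mathbb Re_t$, and put $\ell(t)=\int_{\mathbb R} f(ze_t)\,dz$.

**Theorem 3.** *With probability at least $1-N^{-a}$,*

$$L_N=2\sum_i|X_i|-\frac1N\int_0^\pi\frac{(n(t)-N/2)^2}{\ell(t)}\,dt+O(N^{-1/20}).\tag{1}$$

*Moreover,*

$$\mathbb E L_N=2N\,\mathbb E|X_1|-\frac14\int_0^\pi \frac{dt}{\ell(t)}+o(1).$$

Several ingredients have precedents. Writing a length as a maximum of projections is the "tunnel" device of [4]. Merging cycles by adjacent exchanges is due to Gilmore and Gomory [7]. The passage from a rigidity property of a limit to a bound at small scales follows the compactness method of Avellaneda and Lin [8]; see [9] for large scale regularity in optimal matching. Tours of nearly halving links occur in the different problem of maximizing the turning angle [10]. Our algorithm ends with the dynamic program of [11].

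Section II collects the probabilistic estimates, and Section III develops inequalities satisfied by a longest tour. Section IV proves Theorem 1. Section V deduces Theorems 2 and 3 and treats the square and the disc.

## II. Halving lines of random sites

### A. General formalism

For a point $x$ define

$$p_x(t)=x\cdot e_t,\qquad q_x(t)=p_x'(t)=x\cdot e_{t+\pi/2}.$$

Put $R_*=\max_{\mathcal D}|x|$, so that $|p_x''|\le R_*$ on $\mathcal D$. Changing frames gives

$$q_x(s)=p_x(t)\sin(t-s)+q_x(t)\cos(t-s).\tag{2}$$

Let $\mu(t)$ be the median of the numbers $q_{X_i}(t)$, taking the mean of the middle two when $N$ is even. Then $\mu$ is $R_*$-Lipschitz and $\mu(t+\pi)=-\mu(t)$. Set

$$\omega_s(u)=\max_{|t-s|\le u}|\mu(t)-\mu(s)|.$$

An oriented link with head $x$ and tail $x'$ has *direction* $t=\arg(x-x')$ and *offset* $q_x(t)=q_{x'}(t)$. We call $(x,t)$ a *dart*. Reversing the link gives the dart $(x',t+\pi)$. A tour thus has two darts at each site, and exactly $N$ darts with direction in any half-open half circle. Its length is

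$$\sum_{\text{darts}}p_x(t).\tag{3}$$

### B. Typical configurations

Put $\Lambda=(2a+40)\ln N$ and $\lambda=\Lambda/N$. Let $u_k=2^{-k}\pi/2$ for $0\le k\le K$, where $K$ is the last index with $u_K\ge\lambda$. For a set $S$, let $\#S$ be its number of sites, $P(S)=\int_Sf$, and $\alpha(S)=\#S-NP(S)$.

Fix $N^{-2}$-dense nets of $O(N^2)$ directions and of $O(N^2)$ offsets in $[-R_*-1,R_*+1]$. A net half-plane is a set $\{x:q_x(s)>v\}$ with $s,v$ in these nets. A configuration is *good* if no three sites are collinear and the following conditions hold.

**(G1)** Every intersection $S$ of at most four net half-planes satisfies $|\alpha(S)|\le\sqrt{\Lambda NP(S)}+\Lambda$.

**(G2)** Every net direction $s$ satisfies $\sum_k\omega_s(u_k)^2/u_k\le C_1\lambda$, with the maximum defining $\omega_s$ restricted to net directions.

**(G3)** For all net values $s,v$ and all positive integers $\xi_0,\dots,\xi_K$ with $\sum\xi_k^2\le C_2\Lambda$, at most $C_3\Lambda$ sites lie in

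$$\bigcup_k\Big\{x:\ |p_x(s)|\le \xi_k(Nu_k)^{-1/2},\quad |q_x(s)-v|\le\xi_k(u_k/N)^{1/2}\Big\}.$$

The last two conditions treat all scales together. Treating each scale separately would lose a factor $\ln N$, and with it the polynomial running time.

Sandwiching between net sets extends (G1) to every intersection of at most four open or closed half-planes:

$$|\alpha(S)|\le\sqrt{\Lambda NP(S)}+2\Lambda.\tag{4}$$

In particular, $NP(S)\le2\#S+5\Lambda$ and $\#S\le 2NP(S)+3\Lambda$.

For small $|v|$, the open strip of direction $t$ between offsets $v$ and $\mu(t)$ has probability at least $c|\mu(t)-v|$. Hence

$$N|\mu(t)-v|\le C\big(|\#\{q_x(t)>v\}-N/2|+\Lambda\big).\tag{5}$$

Taking $v=0$ and using the symmetry of $f$ gives

$$\|\mu\|_\infty\le C\sqrt\lambda.\tag{6}$$

Since $\mu$ is Lipschitz, (G2) gives, for every $s$ and $0\le u\le\pi/2$,

$$\sum_k\frac{\omega_s(u_k)^2}{u_k}\le3C_1\lambda,\qquad \omega_s(u)\le C\sqrt{\lambda(u+\lambda)}.\tag{7}$$

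**Lemma 1.** *For a suitable $C_1$, any $C_2$, and a suitable $C_3$ depending on $C_2$, the configuration is good with probability at least $1-N^{-a}$.*

*Proof.* By Bernstein's inequality, each of the $O(N^{16})$ conditions in (G1) fails with probability at most $2e^{-\Lambda/2}$.

In (G3) there are $O(N^42^{C_2\Lambda})$ sets, each of area at most $4C_2\lambda$. The bound $\mathbb P(\#S\ge b)\le e^{2NP(S)-b}$ handles them all if $C_3$ is large.

For (G2), fix net values $s,v$ and put $o=ve_{s+\pi/2}$. Let $W(u)$ be the wedge with apex $o$ between directions $s$ and $s+u$. With $u_{K+1}=0$, define

$$Y_k=(Nu_k)^{-1/2}\sup_{u_{k+1}\le u\le u_k}\big|\alpha\big(W(u)\setminus W(u_{k+1})\big)\big|.$$

On (G1) we have $Y_k^2\le C'\Lambda$.

Temporarily replace the sample by a Poisson process of intensity $Nf$. The $Y_k$ are then independent. As $Nu_k\ge\Lambda$, the maximal form of Bernstein's inequality gives $\mathbb P(Y_k^2\ge b)\le2e^{-cb}$ for $b\le C'\Lambda$. Therefore

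$$\mathbb E\exp\Big(\frac c2\sum_k\min(Y_k^2,C'\Lambda)\Big)\le3^{K+1}\le N^2.$$

Conditioning on having $N$ points multiplies probabilities by at most $O(\sqrt N)$. So on (G1), outside an event of probability $o(N^{-a})$, we have $\sum Y_k^2\le C\Lambda$ for all net values $s,v$.

Put $Z_k=\sup_{u\le u_k}|\alpha(W(u))|$. Then

$$Z_k/\sqrt{Nu_k}\le\sum_{j\ge k}2^{-(j-k)/2}Y_j,$$

and Young's inequality gives $\sum Z_k^2/(Nu_k)\le C\Lambda$. The same argument applies to clockwise wedges and to the opposite wedges. From now on let $Z_k$ be the maximum over these four families.

Choose $v$ nearest to $\mu(s)$, so that $\#\{q_x(s)>v\}=N/2+O(\Lambda)$. Rotating this half-plane about $o$ through an angle $u$ adds one wedge and removes the opposite one. Their probabilities differ by at most $C|o|u$. Indeed, $\int_0^\infty f(o+re_t)\,r\,dr$ is within $C|o|$ of its value at $o=0$, and that value is $\pi$-periodic in $t$.

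The rotated line has offset $v\cos u$. Equations (5) and (6), which use only (G1), now give

$$N\omega_s(u_k)\le C\big(Z_k+\Lambda+\sqrt{\Lambda N}\,u_k\big).$$

Square this, divide by $Nu_k$ and sum over $k$ to obtain (G2). ∎

From here until the averages in Section V, the configuration is good and the arguments are deterministic.

### C. Misplaced sites

Suppose $|q_x(t)-\mu(t)|\le\delta$, and let $u=\operatorname{dist}(t-s,\pi\mathbb Z)$. Equation (2) and the antiperiodicity of $\mu$ give

$$\big|q_x(s)-\mu(s)-p_x(t)\sin(t-s)\big|\le\delta+\omega_s(u)+\|\mu\|_\infty u.\tag{8}$$

For $\delta\ge\lambda$ put $\rho=C_0(\delta+\sqrt\lambda)$. We take $C_0$ large enough that $\delta+\|\mu\|_\infty\le\rho$, and large enough for Lemma 5 below, whose proof does not use Lemma 2. Call a pair $(x,t)$ *$\delta$-admissible* if

$$|q_x(t)-\mu(t)|\le\delta,\qquad p_x(t)\ge-\rho.$$

Such a pair satisfies $p_x(t)\ge|x|-3\rho$.

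A site $x$ is *misplaced at $s$* if some $\delta$-admissible pair $(x,t)$ has

$$(q_x(s)-\mu(s))\sin(t-s)\le0.$$

In words, the site lies on one side of the halving line while $e_t$ points toward the other.

**Lemma 2.** *For every $s$ and $\zeta>0$, at most $C(N\delta\zeta+N\delta^2+\Lambda)$ sites with $|x|\le\zeta$ are misplaced at $s$.*

*Proof.* By (4), at most $C(N\delta^2+\Lambda)$ sites have $|x|\le40\rho$. For any other misplaced site, combine (8) with $p_x(t)\ge|x|-3\rho$ and $\sin u\ge2u/\pi$. This gives

$$|q_x(s)-\mu(s)|+\tfrac12|x|u\le\delta+\omega_s(u).\tag{9}$$

If $u\le u_K$ or $\omega_s(u)\le\delta$, the right side is at most $C\delta$. The site then lies in a fixed rectangle of area $C\delta\zeta$, which contains at most $C(N\delta\zeta+\Lambda)$ sites.

Otherwise $u_k/2<u\le u_k$ for some $k<K$, and (9) yields

$$|q_x(s)-\mu(s)|\le2\omega_s(u_k),\qquad |x|\le8\omega_s(u_k)/u_k.$$

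Set $\xi_k=\lceil8\omega_s(u_k)\sqrt{N/u_k}\,\rceil+1$. By (7), $\sum\xi_k^2\le C_2\Lambda$ for a constant $C_2$ determined by $C_1$; this fixes $C_2$. The remaining sites all lie in the set of (G3) belonging to these $\xi_k$ and to the net values nearest $s$ and $\mu(s)$. ∎

## III. Rearranging a longest tour

### A. General formalism

Permuting the ends of links may break a tour into several cycles. A bounded correction to the permutation repairs this.

**Lemma 3.** *Orient $n$ distinct links of a longest tour. Let their heads be $x_i$, their tails $x_i'$ and their directions $t_i$. For every permutation $\sigma$ there is a permutation $\sigma'$, with $|\sigma'(i)-\sigma(i)|\le2$, such that for all real $\theta_1,\dots,\theta_n$,*

$$\sum_i\big[p_{x_i}(\theta_{\sigma'(i)})-p_{x_i}(t_i)\big]\le\sum_i\big[p_{x_i'}(\theta_i)-p_{x_i'}(t_i)\big].\tag{10}$$

*The inequality is unchanged if one function $H$ is subtracted from every $p_x$.*

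*Proof.* Replace the chosen links by $x_ix'_{\sigma(i)}$. The result is a disjoint union of cycles, possibly including loops or double links. Each cycle contains a new link. Call the new link with tail $x_j'$ slot $j$.

Go through the odd $j<n$ and then the even $j<n$. Whenever slots $j$ and $j+1$ lie in different cycles, exchange their heads. This merges the two cycles. At the end all slots lie in one cycle, which is a tour, and each head has moved at most twice. This defines $\sigma'$.

The new tour is no longer than the old one. Now use $|x-x'|\ge p_x(\theta)-p_{x'}(\theta)$, with equality when $\theta$ is the direction of the link. Finally, subtracting $H$ changes both sides of (10) by the same amount. ∎

### B. Moving one head along a chain

**Lemma 4.** *Orient distinct links of a longest tour, numbered $0,\dots,n$. Suppose their directions satisfy $|t_i-t_{i-1}|\le g$. Let $H$ be a $C^1$ function such that, for each $i\ge1$, $H'$ is within $\varepsilon$ of the offset of link $i$ throughout $[t_i-3g,t_i+3g]$. If $x$ is the head of link $0$, there is $\theta$ with $|\theta-t_n|\le2g$ and*

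$$p_x(\theta)-H(\theta)\le p_x(t_0)-H(t_0)+3ng(\varepsilon+3R_*g).$$

*Proof.* Apply Lemma 3 with $\sigma(0)=n$, $\sigma(i)=i-1$ for $i\ge1$, and $\theta_i=t_i$. The right side of (10) vanishes. For $i\ge1$ we have $|t_{\sigma'(i)}-t_i|\le3g$. On that range, $|(p_{x_i}-H)'|\le\varepsilon+3R_*g$. Take $\theta=t_{\sigma'(0)}$. ∎

**Lemma 5.** *There is $c_0>0$ with the following property. Suppose $\lambda/c_0\le\delta\le c_0$, and all darts of a longest tour satisfy $|q_x(t)-\mu(t)|\le\delta$. Then they are all $\delta$-admissible.*

*Proof.* Let $\mathcal D$ contain the disc of radius $3r_0$ about the origin. For any $s$, (4) provides a site with

$$r_0\le p_x(s)\le2r_0,\qquad |q_x(s)-\mu(s)|\le\delta.$$

A dart $(x,t)$ at this site has $|p_x(t)|\ge r_0/2$. Equations (7) and (8) force $\operatorname{dist}(t-s,\pi\mathbb Z)\le C\delta$. Thus every interval of length $C'\delta$ contains the direction of an oriented link.

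Now take any dart $(x,t_0)$, and choose the sign so that $p_x(t_0\pm\pi/2)\ge0$. There is a strictly monotone chain of directions from $t_0$ to within $O(\delta)$ of $t_0\pm\pi/2$, with $g=O(\delta)$ and $ng=O(1)$. Its links are distinct, because its directions span less than $\pi$. Lemma 4 with $H=0$ and $\varepsilon=\delta+\|\mu\|_\infty$ gives $p_x(t_0)\ge-C(\delta+\sqrt\lambda)$. ∎

## IV. Local structure at zero temperature

For a longest tour, let

$$\delta=\max_{\text{darts}}|q_x(t)-\mu(t)|.$$

We show that $\delta\le C\lambda$ for all large good configurations. Together with Lemma 1 and (4), this proves Theorem 1.

Suppose instead that $\delta/\lambda\to\infty$ along a sequence with $N\to\infty$. We shall magnify the picture around a link attaining $\delta$ and reach a contradiction. Subsequences will be taken without comment.

### A. The largest deviation tends to zero

Cut the plane at the origin into $2k$ equal sectors. By (4), the numbers of sites in opposite sectors differ by $o(N)$. As in [2], zigzag within each opposite pair, and then join these paths and the unused sites into a tour. This gives

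$$L_N\ge2\cos(\pi/2k)\sum_i|X_i|-o(N).$$

Since $k$ is arbitrary, (3) shows that the nonnegative numbers $|x|-p_x(t)$, summed over the darts of a longest tour, total $o(N)$.

Every fixed square in $\mathcal D$ contains a positive fraction of the sites. Hence, for every $\theta$, there are darts with $x\to r_0e_\theta$ and $|x|-p_x(t)\to0$. Their directions tend to $\theta$ and their offsets tend to $0$.

Let any sequence of darts converge to $(x,t_0)$, and fix $0<|u|\le1$. Apply Lemma 4, with $H=0$, to links as above whose directions tend to $t_0+iu/n$. Letting $N\to\infty$ and then $n\to\infty$ gives $p_x(t_0+u)\le p_x(t_0)$. So $q_x(t_0)=0$. With (6), this proves $\delta\to0$.

Lemma 5 now shows that all darts are $\delta$-admissible, with $\rho\to0$. Also, (7) gives, uniformly in $s$ and $u$,

$$\omega_s(u)=o(1)\,(u+\delta).\tag{11}$$

### B. Rescaling

Let $s$ be the direction of a dart attaining $\delta$. We may assume $e_s\to e$. Let $Re$ be the boundary point of $\mathcal D$ in direction $e$. Give a site $x$ the coordinates

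$$z=p_x(s),\qquad y=\frac{q_x(s)-\mu(s)}\delta .$$

Orient each link so that $|t-s|\le\pi/2$. If its offset is $q$, give it the coordinates

$$\tau=\frac{t-s}\delta,\qquad m=\frac{q-\mu(s)}\delta .$$

The extremal link has $\tau=0$ and $|m|=1$. We need four facts.

1. The counting measure of the sites, divided by $N\delta$, converges vaguely to $f(ze)\,dz\,dy$ on $[-R,R]\times\mathbb R$. This follows from (4), because $N\delta/\Lambda\to\infty$.

2. A link with bounded $\tau$ has $|m|\le1+o(1)$. Both its ends satisfy $y=m+z\tau+o(1)$ and $|z|\le R+o(1)$. This follows from (11) and (2).

3. Consider sites with $y$ bounded and $z$ bounded away from $0$. Both links at such a site have bounded $\tau$, by (8) and (11). By admissibility, the site is their head if $z>0$ and their tail if $z<0$.

4. For bounded $y$ and $b$, Taylor's formula gives
$$p_x(s+\delta b)-p_x(s)-\mu(s)\delta b=\delta^2\big(yb-\tfrac12zb^2+o(1)\big).$$

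By facts 1 and 2, the counting measure of the pairs $(\tau,m)$, divided by $N\delta$, is locally bounded. Pass to a vague limit, and let $\Gamma\subset\mathbb R\times[-1,1]$ be its support. Each point of $\Gamma$ is the limit of any prescribed finite number of distinct links.

### C. The limiting potential

*The set $\Gamma$ is a Lipschitz graph.* Take distinct points $(\tau,m)$ and $(\tau',m')$ of $\Gamma$. List $n$ links converging to the first, followed by $n$ converging to the second. In Lemma 3, let $\sigma$ exchange the two groups. Put $\theta_i=s+\delta b$ on the first group and $\theta_i=s+\delta b'$ on the second, and subtract $H(t)=\mu(s)t$.

All but four heads change group under $\sigma'$. Divide (10) by $n\delta^2$, use facts 2 and 4, and let $N\to\infty$ and then $n\to\infty$. The result is

$$(m-m')(b'-b)\le\frac R2\big[(b-\tau)^2+(b'-\tau)^2+(b-\tau')^2+(b'-\tau')^2\big].$$

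Choose $b+b'=\tau+\tau'$ and $b'-b=(m-m')/R$. The bracket becomes $(b'-b)^2+(\tau'-\tau)^2$, and we obtain

$$|m-m'|\le R|\tau-\tau'|.$$

*The graph has no gaps.* Apply facts 1–3 to the sites in smaller and smaller neighborhoods of $(R,y)$. By compactness, $\Gamma$ contains a point with $m+R\tau=y$. Using $(-R,y)$ gives a point with $m-R\tau=y$.

Thus both $m+R\tau$ and $m-R\tau$ take every real value on $\Gamma$. In particular, the closed projection of $\Gamma$ on the $\tau$ axis is unbounded in both directions. Both functions are monotone along $\Gamma$, so each must take equal values at the two ends of any gap in this projection. Subtracting shows that those ends coincide.

Consequently $\Gamma$ is the graph of $h'$, where $h:\mathbb R\to\mathbb R$, $|h'|\le1$, and $h'$ is $R$-Lipschitz.

*Every link obeys the potential $h$.* Let any sequence of links have $\tau\to\tau_0$, and let one of their ends converge to $(z,y)$. We claim that

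$$b\mapsto yb-\tfrac12zb^2-h(b)\quad\text{has at }\tau_0\text{ a global }\begin{cases}\text{maximum, for a head,}\\ \text{minimum, for a tail.}\end{cases}\tag{12}$$

For a head, fix $b\ne\tau_0$. Choose $n$ further links converging to the points of $\Gamma$ above $\tau_0+i(b-\tau_0)/n$, for $1\le i\le n$. Apply Lemma 4 with

$$H(t)=\mu(s)t+\delta^2h\big((t-s)/\delta\big),\qquad g=2\delta|b-\tau_0|/n,\qquad \varepsilon=3Rg+o(\delta).$$

The error term is $\delta^2(O(1/n)+o(1))$, so fact 4 proves the claim. For a tail, reverse all the links and replace $H(t)$ by $-H(t-\pi)$.

Differentiating in (12) shows that the limit $y-z\tau_0$ of $m$ equals $h'(\tau_0)$. Applied to the extremal link, this gives

$$|h'(0)|=1.\tag{13}$$

### D. The balance equation

Let $F_z$ be the convex envelope of $h(b)+zb^2/2$ when $z>0$, and its concave envelope when $z<0$. These envelopes are $C^1$. Define

$$G_z(b)=F_z'(b)-zb.$$

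An envelope differs from the original function on a union of bounded open intervals, which we call *bridges*. Off the bridges, $G_z=h'$. On a bridge, $G_z$ is affine with slope $-z$ and agrees with $h'$ at both ends. Thus $|G_z|\le1$, and bridges have length at most $2/|z|$.

We claim that

$$\int_{-R}^Rf(ze)\,G_z(b)\,dz=0\qquad\text{for every }b.\tag{14}$$

Put $s_b=s+\delta b$. Exactly $N$ darts have direction in $[s_b,s_b+\pi)$. Also, $N+O(1)$ darts are at sites to the left of the halving line of direction $s_b$. Hence

$$\sum_{\text{darts}}\Big(\mathbf 1\{t\in[s_b,s_b+\pi)\}-\mathbf 1\{q_x(s_b)>\mu(s_b)\}\Big)=O(1).\tag{15}$$

Only sites misplaced at $s_b$ contribute. Fix $\zeta>0$. By Lemma 2, those with $|x|\le\zeta$ contribute at most $(C\zeta+o(1))N\delta$ in absolute value. By (9) and (11), the others have bounded $y$.

Consider sites converging to $(z,y)$, with $z\ne0$ and $y\notin\{zb,F_z'(b)\}$. The second indicator in (15) eventually equals $\mathbf 1\{y>zb\}$.

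By fact 3, the first indicator is $\mathbf 1\{\tau\ge b\}$ if $z>0$, and $\mathbf 1\{\tau<b\}$ if $z<0$. By (12), every limit point $\tau_0$ of $\tau$ satisfies $F_z'(\tau_0)=y$. Since $F_z'$ is nondecreasing for $z>0$ and nonincreasing for $z<0$, the first indicator eventually equals $\mathbf 1\{y>F_z'(b)\}$ in both cases.

The summand in (15) therefore converges along every sequence of sites whose limit avoids a null set. The integral of its limit over $y$ is $-G_z(b)$. Dividing (15) by $2N\delta$ and using fact 1, we get

$$\Big|\int_{\zeta<|z|\le R}f(ze)G_z(b)\,dz\Big|\le C\zeta.$$

Letting $\zeta\to0$ proves (14).

### E. Rigidity

We now show that (14) forces $h'\equiv0$. Let $0<\kappa<R/2$ and $\chi(b)=e^{-\kappa|b|}$.

First take $z\ge\kappa$ and a bridge $I$. The function $U=h+zb^2/2-F_z$ is nonnegative, vanishes at the ends of $I$, and satisfies $U'=h'-G_z$. Integration by parts gives

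$$\int_I\chi h'G_z=\int_I\chi G_z^2+\int_IU\,(z\chi-\chi'G_z)\ge\int_I\chi G_z^2.$$

Off the bridges the two integrands coincide. Therefore $\int_{\mathbb R}\chi h'G_z\ge\int_{\mathbb R}\chi G_z^2\ge0$.

If $R/2\le z\le R$, then on each bridge

$$|h'-G_z|\le2R|I|,\qquad \int_IG_z^2\ge z^2|I|^3/12.$$

Moreover, $\chi$ varies on $I$ by a factor of at most $e^2$. It follows that $\int\chi h'^2\le C\int\chi G_z^2$, with $C$ independent of $\kappa$.

Replacing $h$ by $-h$ gives the same estimates for negative $z$. For $|z|<\kappa$ we use only $|G_z|\le1$. Multiply (14) by $\chi h'$ and integrate. As $f$ is bounded above and below on $\mathcal D$, we find

$$c\int\chi h'^2\le C\kappa\int\chi|h'|\le C\sqrt{2\kappa}\,\Big(\int\chi h'^2\Big)^{1/2}.$$

So $\int\chi h'^2\le C\kappa$, and letting $\kappa\to0$ gives $h'\equiv0$. This contradicts (13) and proves Theorem 1. ∎

## V. The optimal tour and its length

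By Section IV and Lemma 5, there is a constant $C_4$ such that, in a good configuration, every dart of a longest tour is $\delta$-admissible for $\delta=C_4\lambda$. We use this value from now on, so $\rho$ is of order $\sqrt\lambda$.

### A. The exact algorithm

Join two sites in a graph $\mathcal G$ if both darts of the link between them are $\delta$-admissible. Building $\mathcal G$ requires one median computation for each pair. In a good configuration, $\mathcal G$ contains every longest tour.

A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex are consecutive. We use the following theorem of Bodlaender, Cygan, Kratsch and Nederlof [11]:

> Given a weighted graph on $N$ vertices and a path decomposition with bags of size at most $k$, a Hamiltonian cycle of minimum weight, if one exists, can be found deterministically in $2^{O(k)}N^{O(1)}$ operations.

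Their algorithm only adds and compares weights. We give the link $xx'$ the weight $2R_*-|x-x'|$.

Take the directions of the edges of $\mathcal G$ in $[0,\pi)$ and sort them. For each such direction $s$, let the bag $B_s$ consist of the sites having an edge of direction $t_1\le s$ and an edge of direction $t_2\ge s$. These bags form a path decomposition.

Let $x\in B_s$. Its two corresponding darts have directions $t_1$ and $t_2$, each possibly shifted by $\pi$.

- If neither or both are shifted, their values of $\sin(t-s)$ have weakly opposite signs. Then $x$ is misplaced at $s$.
- If exactly one is shifted, their values of $\sin t$ have weakly opposite signs. Then $x$ is misplaced at $0$.

Lemma 2 with $\zeta=R_*$ gives $|B_s|\le C\Lambda$. The algorithm reports failure if some bag exceeds this bound or if $\mathcal G$ has no tour. Otherwise it returns the tour found by [11]. It uses $2^{O(\Lambda)}N^{O(1)}=N^{O(1)}$ operations, and it is correct on every good configuration.

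Goodness consists of polynomially many conditions on the sites, on counts in polygons and on medians. When $f$ is uniform on a polygon, each can be tested in polynomial time. The algorithm can then report failure on every configuration that is not good. This proves Theorem 2. ∎

### B. The ground state energy

By (3),

$$\Delta_N:=2\sum_i|X_i|-L_N=\sum_{\text{darts}}\big(|x|-p_x(t)\big).$$

The $O(\Lambda)$ sites with $|x|\le3\rho$ contribute $O(\Lambda\rho)$. At all other sites $p_x(t)>0$, and

$$|x|-p_x(t)=\frac{q_x(t)^2}{|x|+p_x(t)}\le\frac{\rho^2}{|x|}.$$

Applying (4) on dyadic scales gives $\sum_{3\rho<|X_i|\le r}|X_i|^{-1}\le CNr$ for every $r$. Take $r=N^{-1/8}$. Sites with $3\rho<|x|\le r$ then contribute $O(\Lambda r)$.

For $|x|>r$, the direction $t$ is within $C\rho/r$ of $\arg x$. By (7),

$$q_x(t)=\mu(\arg x)+O\big(\rho\sqrt{\rho/r}\big),\qquad p_x(t)=|x|\big(1+O(\rho^2/r^2)\big).$$

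Each site has two darts, so

$$\Delta_N=\sum_{|X_i|>r}\frac{\mu(\arg X_i)^2}{|X_i|}+O(\Lambda N^{-1/8}).$$

Partition the plane into squares of side $N^{-1/4}$. On a square meeting $\{|x|>r\}$, equations (6) and (7) bound the oscillation of the summand by $C\lambda N^{-1/16}/|x|$. By (4), the number of sites in the square is within $O(\sqrt\Lambda N^{1/4})$ of its mean. We may thus replace the sum by an integral. In polar coordinates this gives

$$\Delta_N=N\int_0^\pi\ell(t)\mu(t)^2\,dt+O(\Lambda N^{-1/16}).$$

The strip of direction $t$ between offsets $0$ and $\mu(t)$ has probability $\ell(t)|\mu(t)|+O(\mu(t)^2)$. Applying (4) to it yields

$$n(t)-N/2=N\ell(t)\mu(t)+O(\Lambda N^{1/4}).$$

Substitution proves (1).

For the mean, take $a=2$. Every term in (1) is always $O(N)$, so configurations that are not good contribute $o(1)$. Finally, $n(t)$ is binomial with mean $N/2$ and variance $N/4$. This proves Theorem 3. ∎

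### C. The square and the disc

For uniform sites in the centered unit square, $1/\ell(t)=\max(|\cos t|,|\sin t|)$. Its integral over $[0,\pi]$ is $2\sqrt2$. Hence

$$\mathbb EL_N=\frac{\sqrt2+\ln(1+\sqrt2)}3\,N-\frac1{\sqrt2}+o(1).$$

The coefficient of $N$ is the one in [1, 2].

Equation (1) also determines the limiting law of the correction. By the central limit theorem in the Hilbert space $L^2[0,\pi]$, the process $(n(t)-N/2)/\sqrt N$ converges in law to a centered Gaussian process $B$, with

$$\mathbb E\,B(s)B(t)=P\{x:q_x(s)>0,\ q_x(t)>0\}-\tfrac14.$$

Therefore $\Delta_N$ converges in law to $\int_0^\pi B(t)^2/\ell(t)\,dt$.

For uniform sites in the disc of radius one, $\ell=2/\pi$, and the covariance is

$$\frac14-\frac{|s-t|}{2\pi}=\frac2{\pi^2}\sum_{k=1,3,5,\dots}\frac{\cos k(s-t)}{k^2}.$$

It follows that

$$\Delta_N\ \Longrightarrow\ \sum_{k=1,3,5,\dots}\frac{E_k}{k^2},$$

where the $E_k$ are independent exponential variables of mean one. The limit has mean $\pi^2/8$ and Laplace transform $b\mapsto1/\cosh(\pi\sqrt b/2)$.

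## VI. Conclusions

The zero temperature equation of [1] directs each link through the center of the domain. For the symmetric planar ensembles considered here, the links of a finite sample instead follow its halving lines, to within $O(\ln N/N)$. A rotating halving line then leaves only $O(\ln N)$ sites undecided at any moment, which makes an exact transfer computation polynomial. The displacement of these lines from the center accounts for the whole correction of order one to the length.

The exponent in Theorem 2 comes from a compactness argument, and we have not computed it. Central symmetry was needed to keep all halving lines near one point, and planarity was needed to order the links by direction. Whether typical instances remain exactly solvable in polynomial time in a triangle, or in the three-dimensional cube, is not settled here.

## References

[1] D. S. Dean, D. Lancaster and S. N. Majumdar, *The statistical mechanics of combinatorial optimization problems with site disorder*, arXiv:cond-mat/0504448.

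[2] M. E. Dyer, A. M. Frieze and C. J. H. McDiarmid, *Partitioning heuristics for two geometric maximization problems*, Oper. Res. Lett. **3**, 267 (1984).

[3] S. P. Fekete, H. Meijer, A. Rohe and W. Tietze, *Solving a "hard" problem to approximate an "easy" one: heuristics for maximum matchings and maximum traveling salesman problems*, arXiv:cs/0212044.

[4] A. Barvinok, S. P. Fekete, D. S. Johnson, A. Tamir, G. J. Woeginger and R. Woodroofe, *The geometric maximum traveling salesman problem*, J. ACM **50**, 641 (2003).

[5] E. D. Demaine and J. O'Rourke, *Computational Geometry Column 37*, arXiv:cs/9908007.

[6] S. Caracciolo and C. Vanoni, *Exact cost of the Euclidean Maximum Traveling Salesman Problem in one dimension*, arXiv:2610.26536.

[7] P. C. Gilmore and R. E. Gomory, *Sequencing a one state-variable machine: a solvable case of the traveling salesman problem*, Oper. Res. **12**, 655 (1964).

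[8] M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math. **40**, 803 (1987).

[9] M. Goldman, M. Huesmann and F. Otto, *Quantitative linearization results for the Monge–Ampère equation*, Comm. Pure Appl. Math. **74**, 2483 (2021).

[10] O. Aichholzer, A. Fischer, F. Fischer, J. F. Meier, U. Pferschy, A. Pilz and R. Staněk, *Minimization and maximization versions of the quadratic travelling salesman problem*, Optimization **66**, 521 (2017).

[11] H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof, *Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth*, Inform. and Comput. **243**, 86 (2015).
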